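\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\rk}{rk}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\view}[1]{\langle #1\rangle}

\title{Bandit Access to Multiple Predictors for MTS\\ Is Already Hard on Two States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm for a Metrical Task System (MTS) may look at the state of
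one of $\ell$ heuristics per time step. It competes with the best of them,
whose cost is $\OPT$. \citet{CE25} achieved regret $O(\OPT^{2/3})$ and matched
it, up to logarithms, on a purpose-built system with $3\ell$ states.
We ask which particular systems allow a better exponent.
We prove a lower bound of $\tilde\Omega(\ell^{1/3}\OPT^{2/3})$ with two states
and two tasks. It extends to every metric space and to Convex Function Chasing
on an interval, and the same proof applies to Caching with any cache size
$k\geq2$. We classify all two-state systems: their exponents are $0$, $1/2$
and $2/3$. Larger finite systems have infinitely many further exponents,
namely $3/5, 5/8, 7/11,\dotsc$
\end{abstract}

\section{Introduction}

A \textit{Metrical Task System (MTS)} \citep{BLS92} consists of a metric space
$(M,d)$ of \emph{states} and a set of permitted \emph{tasks}
$c\colon M\to[0,\infty]$. An algorithm starts in a state $s_0$ and is given
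tasks $c_1,c_2,\dotsc$ one at a time. It responds to $c_t$ with a state $s_t$
and pays $d(s_{t-1},s_t)+c_t(s_t)$. Particular choices of states and tasks give
Caching, $k$-server, repeated Ski-rental and Convex Function Chasing.

\paragraph{Combining heuristics with bandit access.}
Suppose that heuristics $H_1,\dotsc,H_\ell$, perhaps driven by different
predictors, process the same input. We would like to pay little more than the
cost $\OPT$ of the best one. \citet{CE25} studied this problem when the state
of only one heuristic can be queried in each step. For spaces of diameter $D$
and large $\OPT$, their algorithm has regret
\begin{equation}\label{eq:CE}
O\big((D\ell\ln\ell)^{1/3}\OPT^{2/3}\big).
\end{equation}
They also showed that no algorithm for general MTS improves on this by more
than logarithmic factors.

\paragraph{Fixed task systems.}
Their lower bound uses a different system for each $\ell$. Every heuristic has
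three states of its own, and the heuristics never meet. An algorithm therefore
has to travel whenever it changes the heuristic it follows.

In an application, the system is given and the heuristics share its states.
Moreover, many steps require no decision. A caching algorithm, for instance,
has a spare query at every cache hit. It can use these queries to find another
heuristic with the same cache content, and then follow that heuristic without
loading a page. One could hope that small systems, where such meetings are
frequent, allow the regret $\sqrt{\OPT}$ of ordinary bandits. We show that this
hope fails already on two states.

\subsection{Our Results}

For a task system $S$, let $\Reg_S(\ell,L)$ be the smallest worst-case expected
regret achievable with bandit access to $\ell$ heuristics on inputs with
$\OPT\leq L$. The algorithm may be tailored to $S$, $\ell$ and $L$.
The following theorem is our main result.

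\begin{theorem}\label{thm:two}
There are absolute constants $c,C>0$ with the following property.
Let $S$ have two states at distance $D$ and the two tasks $(D,0)$ and $(0,D)$.
For all $\ell\geq2$ and $L\geq CD\ell$,
\[
\Reg_S(\ell,L)\geq c\,(D\ell)^{1/3}\bigg(\frac{L}{\log(L/(D\ell))}\bigg)^{2/3}.
\]
\end{theorem}

Thus two states suffice for the full polynomial dependence on $D$, $\ell$ and
$\OPT$ in \eqref{eq:CE}. In any metric space, we can pick two points at
distance at least half the diameter and give all other points infinite cost.
Hence, with unrestricted tasks, \eqref{eq:CE} is tight up to logarithms on
\emph{every} metric space of diameter $D$.
The bound also holds for chasing the linear functions $x$ and $D-x$ on $[0,D]$,
where the algorithm can average the heuristics. Indeed, rounding all its
positions to the endpoints with one uniformly random threshold preserves its
expected cost.

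The same proof gives the exponent for Caching.

\begin{theorem}\label{thm:caching}
For every $k\geq2$, there are $c_k,C_k>0$ such that Caching with cache size $k$
and $k+1$ pages satisfies, for all $\ell\geq2$ and $L\geq C_k\ell$,
\[
\Reg_S(\ell,L)\geq c_k\,\ell^{1/3}\bigg(\frac{L}{\log(L/\ell)}\bigg)^{2/3}.
\]
The same holds for $k$-server on any $k+1$ points with strict triangle
inequalities, with constants depending on the metric.
\end{theorem}

Both theorems are proved in Section~\ref{sec:LB}. The constants we obtain are
very small, and we do not determine the optimal dependence on $k$.

Next, we identify exactly when the exponent $2/3$ can be improved on two
states. Let their distance be $1$ and normalize each task to have minimum $0$.
A nonzero task then \emph{charges} a single state. We call it \emph{soft} if
the charge is below $2$ and \emph{hard} otherwise.

\begin{theorem}\label{thm:class}
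Fix a two-state system $S$ and $\ell\geq2$.
\begin{enumerate}
\item[(i)] If each state is charged by some soft task, then
$\Reg_S(\ell,L)=\tilde\Theta(L^{2/3})$.
\item[(ii)] If each state is charged by some task, and exactly one of them by a
soft task, then $\Reg_S(\ell,L)=\tilde\Theta(L^{1/2})$.
\item[(iii)] Otherwise, $\Reg_S(\ell,L)\leq1$.
\end{enumerate}
\end{theorem}

Case (ii) contains repeated Ski-rental, also known as two-state Power
Management. The three exponents are familiar from finite partial monitoring,
where they are the only sublinear ones. Our last result shows that finite task
systems have no such short list.

\begin{theorem}\label{thm:hier}
For every integer $J\geq1$, there is a system $S_J$ with $3J+19$ states and
$J+6$ tasks such that, for each fixed $\ell\geq2$,
\[
\Reg_{S_J}(\ell,L)=\tilde\Theta\big(L^{(2J+1)/(3J+2)}\big).
\]
\end{theorem}

\subsection{Related Work}

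The closest work is that of \citet{CE25}. We use their model, and we borrow
their idea of encoding the loss of a bandit arm as the probability that a
heuristic guesses wrongly. The guessing gadget in Section~\ref{sec:hier} is
adapted from their instance.
Like theirs, our lower bounds above $\sqrt L$ are reductions from Bandits with
Switching Costs. The exponent $2/3$ for that problem is due to \citet{ADT12}
and \citet{DDKP14}, and \citet{Gan26} determined the logarithmic factor.

\citet{BB00} combined MTS heuristics under full feedback.
\citet{ACEPS23} introduced a bandit model in which the queried heuristic also
reports its movement cost. Our construction in Section~\ref{sec:LB} relies on
the absence of this report and does not apply to their model.
\citet{EKS21} gave an upper bound with a $T^{2/3}$ term for Caching with bandit
access to predictors of next arrival times. Their predictions and their
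benchmark differ from ours.

Regret exponents have been classified for finite partial monitoring
\citep{BFPRS14} and for feedback graphs, both without switching costs
\citep{ACDK15} and with them \citep{CCCEFK26}. \citet{Lat22} found other
exponents in partial monitoring with infinitely many outcomes or with a
different notion of regret.

\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Bandit access and regret.}
An \emph{input} consists of a starting state $s_0$, a sequence of tasks, and a
trajectory $s_0,s_1^j,s_2^j,\dotsc$ for each heuristic $H_j$, $j\in[\ell]$.
It is fixed in advance. At time $t$, the algorithm sees $c_t$, queries one
index $j$, receives the \emph{answer} $s_t^j$, and chooses $s_t$.
This is $2$-delayed access in the terminology of \citet{CE25}. It is their most
informative model, so our lower bounds hold for longer delays too.
We use $\ALG$ and $H_j$ also for total costs, put $\OPT=\min_jH_j$, and define
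\[
\Reg_S(\ell,L)=\inf_{\ALG}\ \sup_{\text{inputs with }\OPT\leq L}
\big(\E[\ALG]-\OPT\big).
\]
When tuned with $L$, the algorithm of \citet{CE25} gives
$\Reg_S(\ell,L)=O(L^{2/3})$ for fixed $\ell$ and $D$.
For lower bounds, it suffices to find a random input on which
$\E[\ALG]-\min_j\E[H_j]$ is large, because $\E[\OPT]\leq\min_j\E[H_j]$.
We may assume that the algorithm never chooses a state of infinite cost.

\paragraph{Bandit problems.}
Loss vectors $g_1,\dotsc,g_N\in[0,1]^\ell$ are fixed in advance. In round $n$,
a player picks $i_n\in[\ell]$ and observes $g_n(i_n)$. Its regret is
$\E\sum_ng_n(i_n)-\min_j\sum_ng_n(j)$. Let $V(\ell,N)$ be the minimax value of
the regret plus the expected number of $n<N$ with $i_{n+1}\neq i_n$.

\begin{proposition}[\citealp{Gan26}]\label{prop:V}
For $2\leq\ell\leq N$, we have
$V(\ell,N)=\Theta\big(\ell^{1/3}N^{2/3}/\log^{2/3}(2+N/\ell)\big)$.
\end{proposition}

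The earlier bound $\Omega(\ell^{1/3}N^{2/3}/\log N)$ of \citet{DDKP14} would
give all our results with slightly weaker logarithms. We also need two standard
facts about regret without switching costs.

\begin{proposition}[\citealp{ACFS02}; \citealp{BC12}, proof of Theorem~3.1]
\label{prop:exp3}
For $2\leq\ell\leq N$, the minimax regret is $\Omega(\sqrt{\ell N})$.
On arbitrary nonnegative loss vectors, EXP3 with learning rate $\xi$ has regret
at most $\frac{\ln\ell}{\xi}+\frac\xi2\sum_{n}\sum_jg_n(j)^2$.
\end{proposition}

\paragraph{Elementary systems.}
A finite system is \emph{elementary} if it has one task for each $r\in M$,
called the \emph{request} $r$, which costs $\gamma_r\in(0,\infty]$ at $r$ and
$0$ elsewhere. Define the \emph{prices} $\pi(r,r)=\gamma_r$ and
$\pi(r,s)=d(r,s)$ for $s\neq r$, and let $A(r)=\{s:\pi(r,s)<\infty\}$.

A \emph{lazy} algorithm stays in place and pays nothing unless its own state
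$r$ is requested. In that case, it moves to some $s\in A(r)$, possibly $s=r$,
and pays $\pi(r,s)$. Every algorithm can be made lazy without increasing its
cost: simulate it, and move to its current state $s_t$ only when our own state
is requested. In each step, our cost plus the increase in the distance between
the two algorithms is at most $d(s_{t-1},s_t)+c_t(s_t)$.

\begin{definition}
An elementary system is \emph{strict} if, for every $r$, we have $|A(r)|\geq2$
and
\begin{equation}\label{eq:strict}
\Delta(r,x,y):=\pi(r,x)+\pi(x,y)-\pi(r,y)>0
\qquad\text{for all distinct }x,y\in A(r).
\end{equation}
\end{definition}

Two states at distance $1$ with $\gamma_0,\gamma_1\in(0,2)$ form a strict
system. So do the systems in Theorem~\ref{thm:caching}: the state is the page
outside the cache, or the point without a server, and every $\gamma_r$ is
infinite.

\section{Lower Bound for Strict Elementary Systems}\label{sec:LB}

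\subsection{Basic Approach and Comparison to Previous Works}

Unlike \citet{CE25}, we cannot use distance to charge for a change of
heuristic. In our instance, all heuristics agree most of the time.
Occasionally, a random half of them make a mistake and correct it in the next
step. These heuristics are slightly more likely to err at their next decision.
Suppose the algorithm follows a heuristic that was right, and uses a spare
query to find another one in the same state. It cannot see whether the new
heuristic got there directly, so the exchange is unfavorable on average.
This is adverse selection in the sense of \citet{Ake70}.

The difficulty is that the same rule rewards an algorithm for leaving a
heuristic that was wrong. We therefore make the boundaries between rounds
ambiguous. Each sequence of observations after which a switch is rewarded has
a second explanation, under which the algorithm loses much more.
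These explanations form a chain, reminiscent of the electronic mail game of
\citet{Rub89}. The penalties grow geometrically along the chain, and at its
end the algorithm pays directly for a wrong move.

\subsection{Description}

Fix a strict elementary system, scaled so that its finite prices are at most
$1$. Let $\mu\in(0,1]$ be a lower bound on all prices and on all the quantities
in \eqref{eq:strict}. Fix also loss vectors $g_1,\dotsc,g_N\in[0,1]^\ell$.

\paragraph{Choice of parameters.}
The following constants depend only on the system:
\begin{gather*}
K=\lceil4/\mu\rceil(|M|-1),\qquad
\delta=\frac{\mu}{50|M|},\qquad
\rho=\frac{\delta^2}{4|M|^{K+3}},\\
\kappa=\frac{\mu\rho}{4|M|},\qquad
\eta=\frac{\kappa\rho}{12},\qquad
\beta=\frac{\kappa\rho\,\eta^{K+2}}{4}.
\end{gather*}

\paragraph{Tails.}
For $h\in A(r)$, an \emph{$(r,h)$-tail} is a possibly empty word
$w=w_1\dotsm w_p$ over $M\setminus\{h\}$ with $w_1\in A(r)$ and
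$w_{i+1}\in A(w_i)$ for all $i<p$.
Fix an ordering of $M\setminus\{h\}$ which starts in $A(r)$. The
\emph{$(r,h)$-sweep} consists of $\lceil4/\mu\rceil$ copies of this ordering
and has length $K$. It is a tail, because two consecutive letters can be equal
only if $|M|=2$, and then $A(s)=M$ for both states $s$.
For $P\geq K$, a \emph{random tail with limit $P$} is the sweep with probability
$1-\delta$, and is otherwise uniform among all tails of length at most $P$.

\paragraph{Rounds.}
The input has $N$ rounds. Before each round, all heuristics are in a common
state $r$, and the first request of the round is $r$. Heuristics move only as
described below, and always lazily. There are five types of rounds.
In all but the first, $(x,y)$ is a fresh uniformly random pair of distinct
states of $A(r)$, and each heuristic is a \emph{loser} or a \emph{winner}.
On the first request, losers move to $x$ and winners move to $y$.

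\begin{itemize}
\item \textbf{Plain.} On the first request, all heuristics move to the same
uniformly random $h\in A(r)$. Then a random $(r,h)$-tail with limit $K+1$ is
requested.
\item \textbf{Fork.} Each heuristic is a loser independently with probability
$1/2$. The second request is $x$, on which the losers move to $y$. Then a
random $(x,y)$-tail $w$ with limit $K$ is requested.
The \emph{depth} of the round is $|w|+1$.
\item \textbf{Double fork.} Losers are chosen as in a fork. Let $h$ be a fixed
element of $A(x)\setminus\{y\}$. The second request is $x$, on which the losers
move to $h$. The third request is $y$, on which the winners move to $h$. Then
the $(y,h)$-sweep $w$ is requested. The depth of the round is $K+2$.
\item \textbf{Test.} This proceeds like a fork, except that $H_j$ is a loser
with probability $\mu g_n(j)/\Delta(r,x,y)$, where $n$ is the index of the
round.
\item \textbf{Echo.} This proceeds like a fork, except that the losers are
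those of the previous round.
\end{itemize}

Plain rounds, tests and echoes have no depth.
Given the past, a round is a fork with probability $\delta$, a double fork with
probability $\delta$, and a test with probability $\beta/\mu$. It is an echo
with probability $\eta^p$ if the previous round had depth $p$, and is never an
echo otherwise. With the remaining probability, which is at least $1-4\delta$,
it is plain.

Let $\cF_n$ be generated by all random choices in the rounds before $n$.
There are at most $|M|^{P+1}$ tails of length at most $P$, which gives the
following.

\begin{observation}\label{obs:rho}
Given $\cF_n$, each possible plain round has probability at least $\rho$. So
does each possible request sequence of a fork or a double fork, together with
prescribed roles for two given heuristics.
\end{observation}

\subsection{Analysis}

Fix a deterministic lazy algorithm. Let $i_n$ be its first query in round $n$.
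It is determined by $\cF_n$, because the first request is.
A \emph{switch} is an index $n<N$ with $i_{n+1}\neq i_n$.
Let $C_n(j)\leq2$ be the cost of $H_j$ in round $n$. Let $\Phi_n=2$ if the
algorithm is away from the common state of the heuristics after round $n$, and
$\Phi_n=0$ otherwise. The \emph{amortized cost} $a_n$ is the algorithm's cost in
round $n$ plus $\Phi_{n-1}-\Phi_n$. Since $\Phi_0=0$, we have
$\ALG\geq\sum_na_n$. Note that $a_n-C_n(i_n)\geq-4$ always holds.

\begin{lemma}\label{lem:sweep}
Suppose that round $n$ ends with a request $q$ followed by a $(q,h)$-tail
containing a sweep, and that the heuristics finish at $h$.
Let $Z$ be the algorithm's cost on these requests minus $\Phi_n$. Then
$Z\geq0$. If the algorithm is at $q$ when that request arrives and moves to
$s$, then $Z\geq\pi(q,h)+\mu\ind{s\neq h}$.
\end{lemma}
\begin{proof}
The tail never requests $h$. So an algorithm which does not finish at $h$ is
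never at $h$ during the sweep. It then pays at least $\mu$ in each of the
$\lceil4/\mu\rceil$ copies, and $Z\geq4-2\geq\pi(q,h)+\mu$.
If it finishes at $h$, then $\Phi_n=0$ and $Z\geq0$. In the second claim it
pays at least $\pi(q,s)+d(s,h)$, and \eqref{eq:strict} applies when $s\neq h$.
\end{proof}

The algorithm is \emph{ready} for round $n$ if it is in the common state $r$
and, for every possible answer $s\in A(r)$ to its first query, it would move to
$s$. Let $U_n\in\cF_n$ be the event that it is not ready. Let $E_n$ be the event
that it is ready, round $n$ is a double fork, $i_n$ is a loser, and the
algorithm moves to $y$ on the second request.
We first show that, within one round, the algorithm cannot beat the heuristic
it queries first.

\begin{lemma}\label{lem:round}
For every $n$, we have
$\E[a_n-C_n(i_n)]\geq\frac{\mu}{2|M|}\Pr[U_n]+\mu\Pr[E_n]$.
\end{lemma}
\begin{proof}
Condition on $\cF_n$ and write $X=a_n-C_n(i_n)$.

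Suppose that $U_n$ holds. With probability at least $1-5\delta$, the round is
plain and its random tail takes the sweep branch. Given this, $h$ is uniform in
$A(r)$, and we apply Lemma~\ref{lem:sweep} with $q=r$.
If the algorithm starts away from $r$, then $a_n\geq2$ and $X\geq1$. Otherwise
$X\geq0$, and $X\geq\mu$ for at least one value of $h$. Hence
\[
\E[X\mid\cF_n]\geq(1-5\delta)\frac{\mu}{|M|}-20\delta\geq\frac{\mu}{2|M|}.
\]

Suppose that the algorithm is ready, so that it copies the first move of
$H_{i_n}$. In a plain round, $X=0$. In a fork, test or echo, $X=0$ unless $i_n$
is a loser and the algorithm moves to some $s\neq y$ on the second request.
The tail is drawn after this move. By Lemma~\ref{lem:sweep} with $q=x$, the
conditional expectation of $X$ is then at least $(1-\delta)\mu-4\delta\geq0$.
In a double fork, use Lemma~\ref{lem:sweep} with $q=y$ if $i_n$ is a winner and
with $q=x$ if it is a loser. This gives $X\geq0$. On $E_n$ it gives $X\geq\mu$,
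because $y\neq h$.
\end{proof}

Next, we account for the echoes. A switch $n$ is \emph{bad} if $i_n$ is a winner
and $i_{n+1}$ is a loser in round $n$. It is \emph{good} if $i_n$ is a loser and
$i_{n+1}$ is a winner. Let $\bad_p$ and $\good_p$ be the expected numbers of
such switches for which round $n$ has depth $p$. Put
$u=\sum_{n\leq N}\Pr[U_n]$ and $e=\sum_{n\leq N}\Pr[E_n]$.

\begin{lemma}\label{lem:total}
For every $j\in[\ell]$, we have
$\E[\ALG-H_j]\geq\beta\sum_{n}\E[g_n(i_n)-g_n(j)]+\Gamma$, where
\[
\Gamma=\frac{\mu}{2|M|}\,u+\mu e+\sum_{p=1}^{K+2}\eta^p\big(\mu\,\bad_p-2\,\good_p\big).
\]
\end{lemma}
\begin{proof}
Suppose that round $n$ has depth $p$ and ends in the common state $r'$. Let
$\Lambda_n$ be its set of losers, and let $\theta_n$ be $\eta^p$ times the
average of $\Delta(r',x,y)$ over distinct $x,y\in A(r')$. Then
$\mu\eta^p\leq\theta_n\leq2\eta^p$. For rounds without depth and for $n=0$, put
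$\theta_n=0$ and $\Lambda_n=\emptyset$.
In a test or an echo, a loser pays $\Delta(r,x,y)$ more than a winner. The
other types treat all heuristics symmetrically. Therefore
\[
\E[C_n(j)\mid\cF_n]=b_n+\beta g_n(j)+\theta_{n-1}\ind{j\in\Lambda_{n-1}},
\]
where $b_n$ does not depend on $j$. As $i_n$ is determined by $\cF_n$, the
formula also holds for $j=i_n$.

In a fork or a double fork, the roles are fair coins independent of $\cF_n$ and
of the requests. Hence
$\E[\theta_n\ind{j\in\Lambda_n}]=\E[\theta_n]/2=\E[\theta_n\ind{i_n\in\Lambda_n}]$.
It follows that
\[
\sum_n\E[C_n(i_n)-C_n(j)]=\beta\sum_n\E[g_n(i_n)-g_n(j)]
+\sum_{n<N}\E\big[\theta_n\big(\ind{i_{n+1}\in\Lambda_n}-\ind{i_n\in\Lambda_n}\big)\big].
\]
The last sum is at least $\sum_p\eta^p(\mu\,\bad_p-2\,\good_p)$.
Adding Lemma~\ref{lem:round} for all $n$ completes the proof.
\end{proof}

It remains to show that $\Gamma$ pays for all switches. The \emph{view} of the
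algorithm is the sequence of requests and answers it has seen. The view
determines its behavior and does not mark the boundaries of rounds.
A plain round has the requests $rw$ and the answer $h$ to every query. We denote
this view by $\view{r,h,w}$. Table~\ref{tab:views} lists the views of the other
rounds. Except in its last row, each is a concatenation of views of possible
plain rounds. This is where we use that plain rounds allow tails of length
$K+1$.

\begin{table}[ht]
\centering
\begin{tabular}{cllcl}
\toprule
Row & Type of round $n$ & Role of $i_n$ & Second answer & View\\
\midrule
1 & fork, test, echo & winner & $y$ & $\view{r,y,xw}$\\
2 & fork, test, echo & loser & $y$ & $\view{r,x,\emptyset}\view{x,y,w}$\\
3 & double fork & loser & $h$ & $\view{r,x,\emptyset}\view{x,h,yw}$\\
4 & double fork & loser & $y$ & $\view{r,x,\emptyset}\view{x,y,\emptyset}\view{y,h,w}$\\
5 & double fork & winner & $y$ & $\view{r,y,x}\view{y,h,w}$\\
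6 & double fork & winner & $h$ & not of this form\\
\bottomrule
\end{tabular}
\caption{Views of the rounds which are not plain.}
\label{tab:views}
\end{table}

For $0\leq p\leq K+1$, let $W_{n,p}\in\cF_n$ be the following event: there is a
plain round with a tail of length $p$ such that, if it were played as round $n$,
the first query of the next round would differ from $i_n$. We call such a round
a \emph{witness}. Put $z_p=\sum_{n<N}\Pr[W_{n,p}]$.

The common state after a round equals the last answer. So $U_{n+1}$ and
$W_{n+1,p}$ depend only on the view of the first $n$ rounds. For an event $Y$ of
this kind, let $Y^-\in\cF_n$ be the event that some plain round, played as round
$n$, would lead to $Y$. By Observation~\ref{obs:rho},
\begin{equation}\label{eq:back}
\Pr[Y^-]\leq\Pr[Y]/\rho.
\end{equation}

\begin{observation}\label{obs:split}
Suppose that $n$ is a switch and that the view of round $n$ consists of two
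plain views with tails of lengths $p$ and $p'$. Then $W_{n,p}$ or
$W_{n+1,p'}^-$ holds.
\end{observation}

Indeed, consider the query at the start of the second plain view. If it differs
from $i_n$, the first plain view is a witness for $W_{n,p}$. Otherwise it
differs from $i_{n+1}$. Playing the first plain view as round $n$ would then
make the second one a witness for $W_{n+1,p'}$.

The next lemma establishes the chain. By (a) and (b), good switches at depth
$p+1$ can be charged to bad switches at depth $p$ and to $z_0$. By (c), the
algorithm pays for $z_0$ directly.

\begin{lemma}\label{lem:chain}
Let $\sigma$ be the expected number of switches and let
$z=\sum_{p=0}^{K+1}z_p$. Then:
\begin{enumerate}
\item[(a)] $\bad_p\geq\rho z_p$ for $1\leq p\leq K+1$;
\item[(b)] $\good_p\leq z_0+(z_{p-1}+1)/\rho$ for $1\leq p\leq K+2$;
\item[(c)] $\rho z_0\leq2u+e$;
\item[(d)] $\sigma\leq\frac2\rho(z+\bad_{K+2}+1)$.
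\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on $\cF_n$ and suppose that $W_{n,p}$ holds. Write a witness as
$\view{r,y,xw}$ with $|w|=p-1$, and let $j\neq i_n$ be the query that would
follow it. With probability at least $\rho$, round $n$ is the fork with these
$x,y,w$ in which $i_n$ is a winner and $j$ is a loser. This fork has depth $p$.
By row~1, it has the same view as the witness. So $i_{n+1}=j$, and the switch is
bad.

(b) A good switch at depth $p$ falls in row 2, 3 or 4. In rows 2 and 3, the two
tails have lengths $0$ and $p-1$. By Observation~\ref{obs:split}, $W_{n,0}$ or
$W^-_{n+1,p-1}$ holds. In row~4, the second query goes to a winner and so
differs from $i_n$. Hence $\view{r,x,\emptyset}$ is a witness for $W_{n,0}$.
Now sum over $n<N$, using \eqref{eq:back} and $\Pr[W_{N,p-1}]\leq1$.

(c) Condition on $\cF_n$ and suppose that $W_{n,0}$ holds and $U_n$ does not.
Let $\view{r,x,\emptyset}$ be a witness. After it, on request $x$, the algorithm
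queries some $j\neq i_n$. Choose $y\in A(r)\setminus\{x\}$ and note that
$y\in A(x)$. Consider the algorithm's reaction when this query has the answer
$y$.

If it does not move to $y$, then the witness leads to $U_{n+1}$, and
$\Pr[U_{n+1}\mid\cF_n]\geq\rho$. If it moves to $y$, consider the double fork
with the pair $(x,y)$ in which $i_n$ is a loser and $j$ is a winner. Its first
two steps give exactly the same view, so $\Pr[E_n\mid\cF_n]\geq\rho$. Therefore
$\rho\Pr[W_{n,0}]\leq\Pr[U_n]+\Pr[U_{n+1}]+\Pr[E_n]$, and we sum over $n<N$.

(d) Let $W_n=\bigcup_pW_{n,p}$. A switch after a plain round, or in row 1 or 4,
implies $W_n$. In rows 2, 3 and 5, it implies $W_n$ or $W_{n+1}^-$ by
Observation~\ref{obs:split}. By \eqref{eq:back}, the expected number of all
these switches is at most $z+(z+1)/\rho$.

In row 6, condition on $\cF_n$, on the type of the round, and on its view. This
determines $i_{n+1}$. It reveals that $i_n$ is a winner and that the heuristic
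queried second is a loser. All other roles remain fair coins, since all later
answers in the round equal $h$. So if $i_{n+1}\neq i_n$, the switch is bad with
probability at least $1/2$. Thus row~6 contributes at most $2\,\bad_{K+2}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $S$ be a strict elementary system whose finite prices are at most $1$.
There is $\beta>0$ such that, for all $\ell\geq2$ and $N\geq1$,
\[
\Reg_S(\ell,2N)\geq\beta\,V(\ell,N)-2.
\]
\end{theorem}
\begin{proof}
Write $\Sigma=\sum_{p=0}^{K+1}\eta^pz_p$. By parts (a) and (c) of
Lemma~\ref{lem:chain}, the positive terms of $\Gamma$ add up to at least
$\kappa\Sigma+\mu\eta^{K+2}\bad_{K+2}$. By part (b) and
$\sum_{p\geq1}\eta^p\leq2\eta$,
\[
2\sum_{p=1}^{K+2}\eta^p\good_p
\leq4\eta z_0+\frac{2\eta}\rho\Sigma+\frac{4\eta}\rho
\leq\frac{6\eta}\rho\Sigma+1=\frac\kappa2\Sigma+1.
\]
Together with part (d), this gives
$\Gamma\geq\frac\kappa2\eta^{K+2}(z+\bad_{K+2})-1\geq\beta\sigma-2$.
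Lemma~\ref{lem:total} now yields, for every $j$,
\begin{equation}\label{eq:final}
\E[\ALG-H_j]\geq\beta\Big(\sum_n\E[g_n(i_n)-g_n(j)]+\sigma\Big)-2.
\end{equation}
Averaging over random bits extends \eqref{eq:final} to randomized algorithms.

A bandit player who does not know the losses can simulate the algorithm on our
input and play $i_n$ in round $n$. The losses affect only the roles in tests.
From the second step of a test on, all answers equal $y$, and no echo follows a
test. So the only role that the player has to sample in a test is that of $i_n$,
and for this it needs only $g_n(i_n)$.

Consequently, the supremum of the parenthesis in \eqref{eq:final} over loss
sequences and over $j$ is at least $V(\ell,N)$. Finally, every heuristic pays at
most $2N$ on every input that we generate.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:caching}]
All these systems are strict. Divide all costs by the largest finite price $D$,
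and apply Theorem~\ref{thm:main} with $N=\lfloor L/(2D)\rfloor$ and
Proposition~\ref{prop:V}. Once $N/\ell$ exceeds a large enough constant, we have
$\beta V(\ell,N)\geq4$. The regret in the original units is then at least
$D\beta V(\ell,N)/2$. In Theorem~\ref{thm:two}, the scaled system does not depend
on $D$, so the constants are absolute.
\end{proof}

\section{Two-State Systems: Proof of Theorem~\ref{thm:class}}\label{sec:class}

In case (i), one soft task for each state forms a strict elementary system.
The claim follows from Theorem~\ref{thm:main} and the upper bound of
\citet{CE25}. For the other cases, we use the following fact.

\begin{observation}\label{obs:hard}
If $c_t$ is hard, replacing $s_t$ by the uncharged state does not increase the
cost of a trajectory.
\end{observation}

Indeed, the change saves at least $2$ and adds at most two moves.
This settles case (iii). If some state is never charged, we move there and pay
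at most $1$. Otherwise all nonzero tasks are hard. Some optimal trajectory then
avoids all charges, and moving only when charged does so with the fewest moves.

In case (ii), let state $1$ be the one charged by a soft task. The tasks
charging state $0$ are all hard, and we call them \emph{jobs}. By
Observation~\ref{obs:hard}, we may assume that the algorithm and all heuristics
are in state $1$ at every job.

\begin{lemma}
In case (ii), $\Reg_S(\ell,L)=O(\sqrt{L\ell\ln\ell}\,\log L)$.
\end{lemma}
\begin{proof}
Split the input into blocks. A block ends with the first job by which the
charges to state $1$ within the block add up to at least $1$. All heuristics
start a block in a common known state. In a complete block, each of them either
moves or pays all these charges. So there are at most $N=\lfloor L\rfloor+1$
blocks.

At any step, an algorithm can \emph{give up} and finish the block at cost at
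most $4$. It stays in state $1$ while the charges to that state within the
block, including the current one, add up to less than $1$. After that, it stays
in state $0$ until the job which ends the block.

Let $Q=\lceil\log_2N\rceil+1$. For each block, draw $q\in[Q]$ with probability
proportional to $2^q$. Exponential weights of this kind are familiar from
randomized Ski-rental \citep{KMMO94}. \emph{Policy $j$} queries and follows
$H_j$ as long as the cost of $H_j$ in the block, including the current step, is
at most $12q$. Then it gives up.

Suppose that $H_j$ pays $R$ in the block. The policy pays $R$ if $12q\geq R$,
and at most $12q+4$ otherwise. Let $q^*$ be the largest $q\in[Q]$ with $12q<R$,
if there is one. The excess over $R$ is at most $4$ for $q=q^*$ and at most $-8$
for $q<q^*$. If $q^*\geq2$, the expected excess is therefore at most $0$. If
$q^*=1$, it is at most $4\cdot2^{1-Q}\leq4/N$. So policy $j$ has expected total
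cost at most $H_j+4$.

We choose a policy for each block by EXP3. Once the values $q$ are drawn, the
losses are fixed and bounded by $12Q+4$, so Proposition~\ref{prop:exp3} gives
the claim.
\end{proof}

\begin{lemma}
In case (ii), $\Reg_S(\ell,L)=\Omega(\sqrt{\ell L})$ for $L\geq4\ell$.
\end{lemma}
\begin{proof}
Let a soft task charge $\gamma\in(0,2)$ to state $1$. Start in state $1$ and fix
losses $g_1,\dotsc,g_N$ with $N=\lfloor L/4\rfloor$. Each round begins with the
soft task. With probability $\gamma/2$, the round is \emph{short} and a job
follows. Otherwise it is \emph{long}, and $\lceil2/\gamma\rceil$ more soft tasks
precede the job.

The right state for the first step is $1$ in a short round and $0$ in a long
one. With the best continuation, the wrong state costs an extra $2-\gamma$ or
$\gamma$, respectively. So the expected extra cost is
\[
\alpha\big(\Pr[\text{wrong}\mid\text{short}]+\Pr[\text{wrong}\mid\text{long}]\big),
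\qquad\text{where }\alpha=\gamma(2-\gamma)/2.
\]
In round $n$, let $H_j$ be wrong with probability $g_n(j)/2$, independently of
the length of the round. In a long round, it is in state $0$ from the second
step until the job. It pays at most $4$, and its expected extra cost is
$\alpha g_n(j)$.

An algorithm which first queries $i_n$ can follow, ignore or contradict the
answer. Its expected extra cost is at least $\alpha g_n(i_n)$, $\alpha$ or
$\alpha(2-g_n(i_n))$, respectively, and the first is the smallest. All later
answers in the round are determined by the tasks. So a bandit player can
simulate the algorithm, and Proposition~\ref{prop:exp3} applies.
\end{proof}

\section{Intermediate Exponents: Proof of Theorem~\ref{thm:hier}}\label{sec:hier}

We build a system in which a switch is free unless the next task has a higher
rank. After a task of the highest rank, it is always free. To make switches
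expensive, the adversary has to raise the rank often, which in turn gives the
algorithm more free switches.

\paragraph{Description of the system.}
The states are partitioned into \emph{layers}. Each layer is also a task, with
cost $0$ inside the layer and $\infty$ outside. The layers are:
\begin{itemize}
\item $G=\{1,2\}\times\{0,1\}$, of rank $-1$, where $(i,b)$ lies in
\emph{lane} $i$;
\item $F_x$ for $x=(x_1,x_2)\in\{0,1\}^2$, of rank $0$;
\item $Y_p$ for $p=0,\dotsc,J$, of rank $p$.
\end{itemize}
Each layer other than $G$ has three states: one in lane $1$, one in lane $2$,
and a \emph{hub}, which lies in no lane. Two states of the same layer are at
distance $3$. Two states of different layers are at distance $3$ plus a unit
\emph{penalty} for each of the following conditions that holds.
\begin{enumerate}
\item[(P1)] One is in lane $1$ and the other is in lane $2$.
\item[(P2)] One is $(i,b)\in G$ and the other is in a layer $F_x$ with
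$x_i\neq b$.
\item[(P3)] One is a hub and the other is in a layer of higher rank.
\end{enumerate}
All distances lie in $[3,6]$, so they form a metric. Below, $J$ and $\ell$ are
constants.

\begin{lemma}
$\Reg_{S_J}(\ell,L)=O(L^{(2J+1)/(3J+2)})$.
\end{lemma}
\begin{proof}
Replace any answer outside the requested layer by a fixed state of that layer.
When a task repeats the previous one, stay in place and delete this step from
all trajectories. Neither change increases the cost of a heuristic. Each
remaining step after the first costs between $3$ and $6$, so for large $L$ there
are at most $L$ steps.

Let $\rk(t)$ be the rank of the $t$-th task. A step $t\geq2$ is a
\emph{candidate} if $\rk(t)\geq\rk(t-1)$. Since $G$ is not repeated, the layer
of a candidate has a hub. Any $J+3$ consecutive steps contain a candidate,
because there are only $J+2$ ranks. A candidate is \emph{unsafe} if it is
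followed by a step of higher rank. Rerouting a trajectory through the hub at a
candidate step adds no penalty (P1) or (P2). It adds a penalty (P3) only if the
candidate is unsafe, and then at most one.

Put $\lambda=L^{-1/(3J+2)}$ and $B=\lceil\lambda^{-J}\rceil$. We split the steps
into blocks online. Once a block has at least $B$ steps, each candidate $t$ ends
it with probability $q_t=\frac12\lambda^{J-\rk(t)}$. We reroute all heuristics
through the hub at these ends. For each block, the algorithm chooses one
rerouted heuristic by EXP3 and follows it. All of them start the block in the
same state, so the algorithm pays exactly the cost of the chosen one.

If $t$ is unsafe, then $t+1$ is a candidate and
$(1-q_t)q_{t+1}\geq q_t/(2\lambda)$. So a given block is at most $2\lambda$
times as likely to end at $t$ as at $t+1$. Summing over $t$, it ends at an
unsafe step with probability at most $2\lambda$. There are at most $L/B+1$
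blocks. Thus rerouting adds $O(\lambda L/B)$ to the expected cost of the best
heuristic.

Each $q_t$ is at least $1/(2B)$, so the length of a block has second moment
$O(B^2)$. The blocks do not depend on the choices of EXP3. Conditioning on them
and applying Proposition~\ref{prop:exp3} with $\xi=1/\sqrt{LB}$ gives expected
regret $O(\sqrt{LB})$ against the rerouted best heuristic. The total regret is
\[
O\big(\lambda^{J+1}L+\sqrt{L\lambda^{-J}}\big)=O\big(L^{(2J+1)/(3J+2)}\big).\qedhere
\]
\end{proof}

\begin{lemma}
$\Reg_{S_J}(\ell,L)=\tilde\Omega(L^{(2J+1)/(3J+2)})$.
\end{lemma}
\begin{proof}
It suffices to consider $\ell=2$, since further heuristics can be copies. Let
\[
N=\lfloor L/(12J+18)\rfloor,\qquad
Q=\big\lceil(N\log^6N)^{1/(3J+2)}\big\rceil,\qquad \lambda=1/Q.
\]
For large $L$, we have $\lambda\leq1/8$. Take $QN$ loss vectors in $[0,1]^2$,
split them into $N$ consecutive groups of size $Q$, and let $\bar g_n$ be the
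average of the $n$-th group.

A \emph{climb} is a possibly empty sequence $Y_1,\dotsc,Y_h$, where $h\leq J$ is
random with $\Pr[h\geq p]=\lambda^p$ for $0\leq p\leq J$. The input starts at
the hub of $Y_0$ and has $N$ rounds. Each consists of $G$, then $F_x$ for a
uniformly random $x$, a climb, $Y_0$, and another climb. All these choices are
independent. Heuristic $H_i$ stays in lane $i$. At $G$ in round $n$, it chooses
$(i,1-x_i)$ with probability $\bar g_n(i)/4$ and $(i,x_i)$ otherwise. There are
at most $(2J+3)N$ steps, so $\OPT\leq L$.

Every trajectory pays $3$ per step plus penalties. The expected penalty of $H_i$
is $\frac14\sum_n\bar g_n(i)$. At $G$ in round $n$, let $i_n$ be the query of the
algorithm and let $k_n$ be the lane it chooses. Given the answer, the bit of
lane $i_n$ differs from the reported one with probability $\bar g_n(i_n)/4$, and
the other bit is uniform. So the algorithm's expected penalty (P2) in this round
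is at least $\frac14\E[\bar g_n(i_n)]+\frac14\Pr[k_n\neq i_n]$.

If $k_{n+1}\neq k_n$, the algorithm has paid a penalty (P1) or visited a hub in
between. Given the past, a visit to a hub of rank below $J$ is followed by a
penalty (P3) with probability $\lambda$. The expected number of tasks $Y_J$ is
$2\lambda^JN$. So the expected total of the penalties (P1) and (P3) is at least
\[
\lambda\Big(\sum_{n<N}\Pr[k_{n+1}\neq k_n]-2\lambda^JN\Big)
\geq\lambda\Big(\sigma-2\sum_n\Pr[k_n\neq i_n]-2\lambda^JN\Big),
\]
where $\sigma=\sum_{n<N}\Pr[i_{n+1}\neq i_n]$. Since $2\lambda\leq1/4$, for
$j=1,2$ we get
\[
\E[\ALG-H_j]\geq\frac\lambda4\Big(Q\sum_n\E[\bar g_n(i_n)-\bar g_n(j)]+\sigma\Big)-2\lambda^{J+1}N.
\]
A bandit player who plays $i_n$ throughout group $n$ learns $\bar g_n(i_n)$ and
can simulate the algorithm. The parenthesis is its regret against arm $j$,
including switching costs. By Proposition~\ref{prop:V} and the choice of $Q$,
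\[
\Reg_{S_J}(2,L)\geq\frac\lambda4V(2,QN)-2\lambda^{J+1}N
\geq\lambda^{1/3}N^{2/3}\bigg(\Omega\Big(\frac1{\log N}\Big)-\frac2{\log^2N}\bigg).
\]
The right-hand side is $\tilde\Omega(L^{(2J+1)/(3J+2)})$.
\end{proof}

\end{document}
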